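# How Many Stages Does Two Dimensional Guillotine Packing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A guillotine packing of rectangles is cut apart in stages, each made of parallel edge-to-edge cuts. Bansal, Lodi and Sviridenko showed that a bounded number of stages suffices to come within a factor $1+\varepsilon$ of the best guillotine bin packing, up to an additive constant. Their bound on the number of stages is a tower of exponentials whose height grows like $1/\varepsilon$. We show that the right number is $\Theta(1/\varepsilon)$.

More precisely, for $k\ge2$ the asymptotic worst-case ratio between the best $k$-stage packing and the best guillotine packing of rectangles into unit squares is $1+\Theta(1/k)$, with or without $90^\circ$ rotations. Without rotations, a gap of this order already occurs between $k$ and $k+1$ stages. The upper bound comes from a structural theorem for a single sheet: if items have arbitrary nonnegative values and are available in unlimited supply, then $k$ stages collect all but an $O(1/k)$ fraction of the value of the best guillotine pattern. This too is tight.

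## 1. Introduction

In *guillotine bin packing*, rectangular items must be placed in as few unit squares as possible, without overlap and parallel to the axes, so that repeated edge-to-edge cuts can separate them. Unless we say otherwise, items may not be rotated. Gilmore and Gomory [8] grouped the cuts into *stages* of alternating direction. Every stage means turning the material once more, so cutting processes often limit their number.

This paper asks what such a limit costs. Let $OPT(I)$ be the least number of bins in a guillotine packing of an instance $I$, and let $OPT_k(I)$ be the least number when each bin is cut in at most $k$ stages. We study the *price of $k$ stages*,
$$\pi_k=\limsup_{N\to\infty}\ \sup_{I:\,OPT(I)=N}\frac{OPT_k(I)}{N}.$$
It is known that $\pi_k\to1$. We determine the rate.

### 1.1. Previous Work

Caprara [4] proved that two stages come asymptotically within a factor $1.691\ldots$ of any packing. Caprara, Lodi and Monaci [5] gave an asymptotic approximation scheme for $OPT_2$.

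The closest work is that of Bansal, Lodi and Sviridenko [2]. They proved that $\pi_k\to1$. Their proof iterates an exponential function about $1/\varepsilon$ times, so it gives $\pi_k\le1+O(1/\log^*k)$. For fixed $k$ and $\varepsilon$, they also gave a polynomial time algorithm that finds a $(k+2)$-stage packing with $(1+\varepsilon)OPT_k+O(1)$ bins. Their Figure 2 shows a single bin that needs many stages, but we know of no earlier quantitative lower bound on $\pi_k$ for general $k$.

Two neighboring problems behave quite differently. In strip packing, one fixed number of stages is asymptotically optimal (Kenyon and Rémila [9], Seiden and Woeginger [13]). In guillotine knapsack with a single copy of each item, no fixed number of stages guarantees a ratio below 2 (Khan, Maiti, Sharma and Wiese [11]).

The knapsack problem with unlimited copies is the pricing problem of [8]. Its staged and unstaged versions are both classical (see Beasley [3]).

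### 1.2. Our Results

Our main result is that for every $k\ge2$,
$$1+\frac1{2k+6}\ \le\ \pi_k\ \le\ 1+\frac{2^{22}}{k}.$$
Hence $\Theta(1/\varepsilon)$ stages are necessary and sufficient for asymptotic ratio $1+\varepsilon$. In particular, the algorithm of [2] is an asymptotic approximation scheme for guillotine bin packing already when run with $k=O(1/\varepsilon)$. We have not tried to optimize the constants.

The upper bound (Theorem 2) is derived from a similar bound for the knapsack problem with unlimited copies and arbitrary nonnegative values (Theorem 1).

The lower bound (Theorem 3) applies to both problems, and it compares $k$ stages with only $k+1$ stages. So in the worst case the next stage is worth as much, up to a constant factor, as all further stages together. The price of $k$ stages remains $1+\Theta(1/k)$ when rotations are allowed (Theorem 4).

### 1.3. Overview of Techniques

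The tower in [2] arises from searching for a range of item sizes whose total area is negligible. We avoid this search by passing to the dual of the configuration linear program. There we deal with one sheet, and any piece of a pattern may be copied.

Many stages are needed when thin strips are peeled off in alternating directions. We first delete a few vertical strips to gain some spare width; deletion and shifting steps of this kind also appear in [10, 11]. Each later thin vertical strip is then either skipped or replaced by a wide batch of its own copies. A random offset makes this choice, as in systematic sampling [12]. The key point is that the spare width stays exactly uniformly distributed and every such strip is used exactly once in expectation. The same spare width therefore serves all levels of the tree, and we pay for it only once.

After this step, every vertical stage splits off at least an $\varepsilon$ fraction of the width. An entropy argument shows that $O(1/\varepsilon)$ stages reduce most of the sheet to single items and small rectangles. If the small rectangles cover three quarters of the sheet, a pattern with just two item types is nearly as good. Otherwise a constant fraction of the sheet is finished, and we recurse on the rest.

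To return to bin packing we use the level-by-level rounding of [2]. The lower bound is a staircase made rigid by a quadratic perturbation of its thicknesses. Forcing a packing by small perturbations is familiar from hardness proofs such as the one in [1].

## 2. Preliminaries

### 2.1. Definitions

Item $i$ has width $w_i>0$ and height $h_i>0$. We write $|R|$ for the area of a rectangle $R$.

**Definition 1** *A guillotine tree for $R$ is a rooted tree of rectangles, with root $R$, in which every internal node is divided into its children by parallel edge-to-edge cuts. The node is horizontal or vertical according to the direction of these cuts. A pattern is a guillotine tree with at most one item in each leaf. It is a $k$-stage pattern if its depth is at most $k$.*

As in [2], an item may be smaller than its leaf, so trimming is not counted as a stage. We use three simple facts.

- If a node and its child are cut in the same direction, their cuts can be made in one stage.
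- A pattern for $R$ gives a pattern for any wider or taller rectangle, by stretching the tree but not the items.
- Inserting $j$-stage patterns into the leaves of a tree of depth $k$ gives a $(k+j)$-stage pattern.

**Definition 2** *A catalog is a finite set of item types with nonnegative values. The density of a type is its value divided by its area. For a given catalog, $F(R)$ is the largest value of a pattern for $R$ when each type may be used any number of times, and $F_k(R)$ is the largest value of a $k$-stage pattern.*

The Next Fit Decreasing Height algorithm (NFDH) builds 2-stage patterns. We need two standard properties of it ([6]; see also [2, Lemmas 1 and 2]).

**Lemma 1** *(a) NFDH packs items of total area $A$ into $4A+O(1)$ unit bins. (b) If all items have both sides at most $\eta$ and NFDH fails to place all of them in one unit bin, then it covers area at least $1-2\eta$ of that bin.*

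## 3. Structural Theorem

**Theorem 1** *For every catalog, every rectangle $R$ and every $k\ge2$,*
$$F(R)\le\left(1+\frac{2^{21}}k\right)F_k(R).$$

The proof occupies this section. In Sections 3.1–3.3 we assume that all densities are at most 1, that $R$ has size $W\times H$, and that $0<\varepsilon\le1/5$.

### 3.1. Balancing the Vertical Cuts

Call a guillotine tree *balanced* if every child of a vertical node has at most $1-\varepsilon$ times the width of that node. Horizontal nodes are not restricted.

Fix a pattern of value $F(R)$, and make its tree binary by performing the cuts one at a time. A node $u$ has size $w_u\times h_u$ and contains items of total value $v_u\le w_uh_u$. A vertical node $u$ is *lopsided* if one of its children has width less than $\varepsilon w_u$. We call that child a *sliver*.

Regard each sliver $s$ as an additional item type of size $w_s\times h_s$ and value $v_s$. Let $V(x,h)$ be the largest value of a balanced pattern for an $x\times h$ rectangle, made of original items and slivers. Stretching preserves balance, so $V$ is nondecreasing in $x$.

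We first show that a little extra width allows balancing at no loss.

**Lemma 2** *Let $u$ be a node, let $L\ge3\varepsilon w_u$, and let $\sigma$ be uniform on $[0,L)$. Then $\mathbb E\,V(w_u+\sigma,h_u)\ge v_u$.*

**Proof:** We use induction from the leaves, where the claim is clear. Write $w=w_u$ and $h=h_u$.

If $u$ is horizontal, make the same cut and apply the hypothesis to both children with the same $\sigma$.

Suppose that $u$ is vertical and not lopsided. Its children have widths $\alpha_1w$ and $\alpha_2w$ with $\alpha_1,\alpha_2\le1-\varepsilon$. Cut the width $w+\sigma$ in the same proportions, which respects balance. Child $j$ receives extra width $\alpha_j\sigma$. This is uniform on $[0,\alpha_jL)$, and $\alpha_jL\ge3\varepsilon\alpha_jw$, so the hypothesis applies to both children.

Finally, suppose that $u$ is lopsided, with a sliver $s$ of width $a<\varepsilon w$ and another child $u'$. Define
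$$m=\begin{cases}0&\text{if }\sigma<L-a,\\ \lfloor\sigma/a\rfloor+1&\text{if }\sigma\ge L-a,\end{cases}\qquad\qquad \sigma'=\sigma+a-ma.$$
The map $\sigma\mapsto\sigma'$ translates $[0,L-a)$ onto $[a,L)$. On $[L-a,L)$ it is reduction modulo $a$, which is a measure-preserving bijection onto $[0,a)$. Hence $\sigma'$ is again uniform on $[0,L)$. Taking expectations in its definition gives $\mathbb E\,m=1$.

Since $w+\sigma=(w-a+\sigma')+ma$, we can cut off $m$ copies of $s$ in one vertical stage and keep a piece of width $w-a+\sigma'$. If $m=0$, no cut is made. If $m>0$, then $\sigma\ge L-a>2\varepsilon w$, and therefore
$$ma>\sigma\ge\varepsilon(w+\sigma).$$
So the remaining piece has at most $1-\varepsilon$ times the total width. The same holds for each copy of $s$, because $a<\varepsilon w$. In both cases balance is respected, and
$$V(w+\sigma,h)\ge V(w-a+\sigma',h)+mv_s.$$
As $L\ge3\varepsilon(w-a)$, the hypothesis for $u'$ shows that the right side has expectation at least $v_{u'}+v_s=v_u$. ∎

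Next we create the extra width by deleting slivers.

**Lemma 3** *$V(W,H)\ge F(R)-5\varepsilon|R|$.*

**Proof:** We prove by induction that for every node $u$ and every $\sigma\ge0$,
$$V(w_u+\sigma,h_u)\ge v_u-h_u\max\{0,\ 5\varepsilon w_u-\sigma\}.\tag{1}$$
The lemma is the case where $u$ is the root and $\sigma=0$.

If $\sigma\ge3\varepsilon w_u$, then Lemma 2 with $L=\sigma$ and the monotonicity of $V$ give $V(w_u+\sigma,h_u)\ge v_u$. So assume $\sigma<3\varepsilon w_u$.

At a leaf, (1) is clear. At a horizontal node, give both children the extra width $\sigma$. At a vertical node that is not lopsided, divide $\sigma$ in proportion to the widths of the children. In these two cases, the right sides of (1) for the children add up to the right side for $u$.

At a lopsided node, in the notation of Lemma 2, delete the sliver and give $u'$ the extra width $\sigma+a$. We have $\sigma+a<4\varepsilon w\le5\varepsilon(w-a)$ and $v_{u'}\ge v_u-ah$. Therefore
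$$V(w+\sigma,h)\ \ge\ v_{u'}-h\bigl(5\varepsilon(w-a)-\sigma-a\bigr)\ \ge\ v_u-h(5\varepsilon w-\sigma).\qquad∎$$

### 3.2. Pruning a Balanced Tree

A *partial pattern* is a pattern in which a leaf may hold a *blank* in place of an item. A blank is a rectangle to be filled later. The *worth* of a partial pattern is the value of its items plus the sum of $F(Q)$ over its blanks $Q$.

**Lemma 4** *For every integer $K\ge1$ there is a $2K$-stage partial pattern for $R$, of worth at least $F(R)-5\varepsilon|R|$, in which the blanks wider than $\varepsilon W$ have total area at most $2|R|/(\varepsilon K)$.*

**Proof:** Take the balanced pattern of Lemma 3. On every path from the root, stop at the first node that is a leaf, or has width at most $\varepsilon W$, or has $K$ vertical proper ancestors.

Turn each stopping node that is not a leaf into a blank. Turn each remaining sliver into a blank of its own size; these blanks are narrower than $\varepsilon W$. Every sliver can be expanded into a pattern of original items, so the worth is at least $V(W,H)$.

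Each path now has at most $K$ vertical internal nodes, and it ends immediately after the $K$-th one if it has that many. After merging consecutive horizontal stages, the depth is at most $2K$.

To bound the area, follow a uniformly random point of $R$ from the root to its stopping node. Put $\Lambda=\ln(1/\varepsilon)$, and give a node of width $x$ the potential
$$\max\{0,\ \ln(x/(\varepsilon^2W))\}.$$
The potential starts at $2\Lambda$ and is unchanged by horizontal cuts. It exceeds $\Lambda$ at every node before the stopping node.

Consider a vertical node before the stopping node, and let its children have width fractions $\alpha_j\le1-\varepsilon$. Given that the point reaches this node, the expected drop in potential there is at least
$$\sum_j\alpha_j\min\{\ln(1/\alpha_j),\ \Lambda\}.$$
We claim that this sum is at least $\varepsilon\Lambda$. If some $\alpha_j$ lies in $[\varepsilon,1/2]$, then by concavity its term is at least $\min\{\varepsilon\Lambda,\frac12\ln2\}=\varepsilon\Lambda$. Otherwise, all children except at most one have $\alpha_j<\varepsilon$. These fractions sum to at least $\varepsilon$, and each contributes $\alpha_j\Lambda$. This proves the claim.

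The total drop is at most $2\Lambda$, so the expected number of vertical nodes passed is at most $2/\varepsilon$. A point in a blank wider than $\varepsilon W$ has passed $K$ of them. By Markov's inequality, this has probability at most $2/(\varepsilon K)$. ∎

Call a rectangle *small* if its width is at most $\varepsilon W$ and its height is at most $\varepsilon H$. Apply Lemma 4 again, with the axes exchanged, inside every blank of width at most $\varepsilon W$. These blanks are disjoint, so we obtain the following.

**Lemma 5** *There is a $4K$-stage partial pattern for $R$, of worth at least $F(R)-10\varepsilon|R|$, in which the blanks that are not small have total area at most $4|R|/(\varepsilon K)$.*

### 3.3. Sheets with Many Small Blanks

**Lemma 6** *If a partial pattern for $R$ has worth $v$ and its small blanks cover at least $\frac34|R|$, then $F_3(R)\ge v-3\varepsilon|R|$.*

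**Proof:** We may assume that some type fits in $R$. Let $\rho\le1$ be the largest density of such a type. Let $\rho_0\le\rho$ be the largest density of a small type, or 0 if there is none. Only small types fit in a small blank, so
$$v\le\left(\tfrac14\rho+\tfrac34\rho_0\right)|R|.$$

In the lower left corner of $R$, place the largest possible grid of copies of a type of density $\rho$. It has size $W'\times H'$ with $W'>W/2$ and $H'>H/2$.

The rest of $R$ consists of two rectangles, of sizes $(W-W')\times H$ and $W'\times(H-H')$. If a small type exists, fill both with grids of a small type of density $\rho_0$. In an $a\times b$ rectangle such a grid leaves at most $\varepsilon Wb+\varepsilon Ha$ uncovered. For our two rectangles this totals at most $3\varepsilon|R|$. The value obtained is thus at least
$$\rho W'H'+\rho_0\bigl(|R|-W'H'-3\varepsilon|R|\bigr)\ge\left(\tfrac14\rho+\tfrac34\rho_0-3\varepsilon\right)|R|.$$

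Three stages suffice. The first separates the left part, of width $W'$, and the columns to its right. The second cuts all these pieces into rows. The third cuts the rows of the left part into items. ∎

### 3.4. Completing the Proof

Let $\lambda_k$ be the supremum of $(F(R)-F_k(R))/|R|$ over all rectangles and all catalogs with densities at most 1. Clearly $\lambda_k\le1$.

Let $K\ge160$ and $j\ge1$ be integers, and apply Lemma 5 with $\varepsilon=32/K$. The blanks that are not small cover at most $|R|/8$.

If the small blanks cover at least $\frac34|R|$, then $F_3(R)\ge F(R)-13\varepsilon|R|$ by Lemma 6. Otherwise all blanks together cover at most $\frac78|R|$. In that case we fill each blank $Q$ with its best $j$-stage pattern, losing at most $\lambda_j|Q|$. The two cases together give
$$\lambda_{4K+j}\le\frac{416}K+\frac78\lambda_j.\tag{2}$$

We show by induction that $\lambda_k\le2^{19}/k$. This is trivial for $k\le2^{19}$. For larger $k$, take $K=\lfloor k/64\rfloor\ge k/65$ and $j=k-4K\ge15k/16$. Then (2) gives
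$$\lambda_k\le\frac{27040}k+\frac{14}{15}\cdot\frac{2^{19}}k\le\frac{2^{19}}k.$$

Now take any catalog with $F(R)>0$. Remove the types that do not fit in $R$, and scale the values so that the largest density is 1. A grid of the densest type shows that $F_k(R)\ge F_2(R)\ge|R|/4$. Hence
$$F(R)\le F_k(R)+\lambda_k|R|\le(1+4\lambda_k)F_k(R),$$
which proves Theorem 1. ∎

## 4. From One Sheet to Many Bins

**Theorem 2** *For every $k\ge2$ and every instance $I$,*
$$OPT_k(I)\le\left(1+\frac{2^{22}}k\right)OPT(I)+k^{O(k)},$$
*where the additive term does not depend on $I$.*

Duality first turns Theorem 1 into a statement about fractional packings. We then round a fractional packing. The rounding combines linear grouping [7], applied level by level as in [2, Section 4.4], with the slicing of thin items from [9]. We give it in full because we need to start from a fractional solution.

### 4.1. Fractional Packings

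A *fractional $k$-stage packing* of $I$ is a finite family of $k$-stage patterns for the unit bin, with nonnegative weights, in which the weighted number of copies of every item is at least 1. A pattern may repeat items. Let $LP_k(I)$ be the least total weight. This is a finite linear program, since only finitely many multisets of items fit in a bin.

By duality there are item values $y_i\ge0$, with sum $LP_k(I)$, under which every $k$-stage pattern has value at most 1. By Theorem 1, every bin of an optimal guillotine packing then has value at most $1+2^{21}/k$. Summing over these bins gives, for $k\ge2$,
$$LP_k(I)\le\left(1+\frac{2^{21}}k\right)OPT(I).\tag{3}$$

### 4.2. Containers

Fix $\eta=1/(8k(k+2))$. A *container type* is a triple $c=(a,b,D)$ with $D\subseteq\{x,y\}$. Its containers have size $a\times b$.

An item $i$ is *admissible* for $c$ if it fits in $a\times b$, has $w_i\le\eta a$ when $x\in D$, and has $h_i\le\eta b$ when $y\in D$. Its *share* $s_c(i)$ is
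$$1,\qquad \frac{w_i}a,\qquad \frac{h_i}b,\qquad \frac{w_ih_i}{ab}\qquad\text{for}\qquad D=\emptyset,\ \{x\},\ \{y\},\ \{x,y\},$$
respectively. In all cases $w_ih_i\le s_c(i)\,ab$.

**Lemma 7** *Admissible items of total share at most $n$ can be packed into $\lceil n\rceil$ containers of type $c$, with two stages each, except for items of total area at most $2\eta n\,ab$.*

**Proof:** For $D=\emptyset$, use one container per item. For $|D|=1$, fill the containers greedily, each with one row or one stack. For $D=\{x,y\}$, scale the container to a unit square and use NFDH.

If items remain, then each container holds share at least $1-2\eta$; in the last case this is Lemma 1(b). The remaining share is therefore at most $2\eta n$. ∎

### 4.3. Reducing to Few Container Types

Put $N=LP_k(I)$ and $T=2\eta^{-3(k+1)}$.

**Lemma 8** *There is a weighted family of $(k+1)$-stage patterns of containers, with total weight $N$ and at most $T$ container types, that has the following property. Let $n_c$ be the weighted number of containers of type $c$. Then the system*
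$$z_{i0}+\sum_cz_{ic}=1\ \ \text{for all }i,\qquad\sum_is_c(i)z_{ic}\le n_c\ \ \text{for all }c,\qquad\sum_iw_ih_iz_{i0}\le2(k+1)\eta N\tag{4}$$
*has a nonnegative solution, where $z_{ic}$ is present only if $i$ is admissible for $c$.*

**Proof:** Take an optimal fractional packing. By splitting weights and deleting copies, we may assume that each item is covered exactly once. By merging stages and allowing nodes with a single child, we may also assume that directions alternate and that all leaves have depth $k$. We will rebuild the trees from the root down.

Every node inherits the weight of its bin, and a bin may be replaced by copies of the same total weight. This allows us to divide the weight of a node among several groups.

It also allows us to distribute any finite family of objects of total weight at most $n$ over leaves of total weight $n$, with at most one object per leaf. To do so, let each leaf independently choose each object with probability equal to the object's weight divided by $n$. Then replace every bin by its possible outcomes, multiplying its weight by their probabilities.

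The leaves under construction are organized in *classes*. The leaves of a class have the same depth and the same size $a\times b$. Each is empty or carries a *load*, and the loads in a class have the same kind and direction. There are three kinds.

- A *plain load*, at depth $\ell<k$, is a $(k-\ell)$-stage pattern. Its *strips* are the children of its root.
- A *shelf load* consists of columns of height $b$, placed side by side. Each column belongs to an item $i$ with $h_i\le\eta b$, has width $w_i$, and counts as $b/h_i$ copies of $i$. A shelf load of rows is defined symmetrically. The columns or rows are its *strips*.
- A *final load* makes the leaf a container, of a type $c$ common to the class. It belongs to one admissible item $i$ and counts as $1/s_c(i)$ copies of it.

The copies in any load have total area at most $ab$. Initially there are at most two classes of plain loads, one for each direction of the first stage.

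We now process a class that is not final. Let its leaves have total weight $n>0$, and assume by symmetry that its strips are horizontal. Call a strip *thick* if its height exceeds $\eta^2b$, and *thin* otherwise.

*Thick strips.* Their total weight is at most $n/\eta^2$. Sort them by nonincreasing height and divide them into groups $G_1,\ldots,G_r$ of weight $\eta n$, where the last group may be lighter. Then $r\le\eta^{-3}$. Let $b_g$ be the least height in $G_g$.

Discard the contents of $G_1$. For each $g<r$, replace the strips of $G_g$ by children of size $a\times b_g$. These children form a new class. Distribute the contents of $G_{g+1}$ over them, which is possible because those strips are no taller and have no greater total weight.

A strip of a plain load becomes a plain load, or a final load with $D=\emptyset$ if depth $k$ has been reached. A row of a shelf load becomes a final load with $D=\{x\}$.

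*Thin strips.* In a leaf whose thin strips have total height $t$, replace them by $\lfloor t/(\eta b)\rfloor$ children of size $a\times\eta b$. These children form one more class. Its weight is at least $Z/(\eta b)-n$, where $Z$ is the weighted total height of all thin strips.

If the loads are plain, slice every thin strip along the top and bottom edges of all its items. A slice of height $t$ accounts for a $t/h_i$ fraction of each copy of an item $i$ that it crosses. If the loads are shelves, regard each thin row as one slice.

Stretch every slice from its height $t$ to the height $\eta b$, and multiply its weight by $t/(\eta b)$. All items involved have height at most $\eta\cdot\eta b$. So a stretched slice is a shelf load of columns in the first case, and a final load with $D=\{x,y\}$ in the second. The weighted number of copies of every item is unchanged.

The stretched slices have total weight $Z/(\eta b)$. Discard weight at most $n$ of them, and distribute the rest over the new class.

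*Accounting.* One horizontal stage produces all the new children, with any unused space left empty. The step creates at most $\eta^{-3}$ classes. It discards copies of weighted area at most $2\eta n\,ab$.

Classes are processed only at depths $0,\ldots,k$. At each depth the sum of $n\,ab$ over all classes is at most $N$, because nodes of equal depth in a bin are disjoint. So the discarded area is at most $2(k+1)\eta N$, the final depth is at most $k+1$, and there are at most $T$ final classes.

Let $z_{i0}$ be the discarded amount of item $i$, and let $z_{ic}$ be its amount in final loads of type $c$. These numbers satisfy (4). ∎

### 4.4. Rounding to Whole Bins and Items

Consider the linear program that asks for at least $n_c$ containers of each type $c$, using $(k+1)$-stage patterns of least total weight. Its value is at most $N$, and it has at most $T$ constraints. Rounding up a basic optimal solution gives at most $N+T$ bins, which hold at least $\lceil n_c\rceil$ containers of each type $c$.

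Next take a vertex of (4). It has at most $|I|+T+1$ positive coordinates, so at most $T+1$ items are split. Give each of these its own bin.

Pack the items with $z_{ic}=1$ by Lemma 7. The containers have weighted area at most $N$, so this leaves out area at most $2\eta N$. Pack the items left out, together with those having $z_{i0}=1$, by NFDH. By Lemma 1(a), this takes at most $8(k+2)\eta N+O(1)$ bins. Therefore, for $k\ge2$,
$$OPT_{k+3}(I)\le\left(1+\frac1k\right)LP_k(I)+2T+O(1),\qquad T=k^{O(k)}.\tag{5}$$

**Proof of Theorem 2:** For $2\le k\le2^{20}$, the bound follows from Lemma 1(a). For larger $k$, apply (3) and (5) with $k-3$ in place of $k$, and note that
$$\left(1+\frac1{k-3}\right)\left(1+\frac{2^{21}}{k-3}\right)\le1+\frac{2^{22}}k.\qquad∎$$

## 5. A Matching Lower Bound

**Theorem 3** *For all integers $k,N\ge1$ there is an instance $I$ with*
$$OPT(I)=OPT_{k+1}(I)=N\qquad\text{and}\qquad OPT_k(I)\ge\left(1+\frac1{2k+6}\right)N.$$
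*There is also a catalog for which the unit square $R$ satisfies $F_{k+1}(R)\ge\bigl(1+\frac1{2k+6}\bigr)F_k(R)>0$.*

### 5.1. The Staircase

Let $n=k+1$, $p=\lceil n/2\rceil$, $q=\lfloor n/2\rfloor$ and $\tau=1/(2p+1)$. For $1\le j\le n$, let $P_j$ be the set of positive integers below $j$ whose parity differs from that of $j$. It has $\lfloor j/2\rfloor$ elements. Define
$$c_j=\sum_{i\in P_j}i,\qquad t_j=\tau+\delta c_j,\qquad \ell_j=1-\sum_{i\in P_j}t_i,$$
where $\delta>0$ is small enough that $\delta\sum_jc_j<\tau/2$.

*Bar $j$* has length $\ell_j$ and thickness $t_j$, and we call $c_j$ its *excess*. For odd $j$ the bar is *flat*, of size $\ell_j\times t_j$. For even $j$ it is *upright*, of size $t_j\times\ell_j$. There is also one *block*, of size
$$\Bigl(1-\sum_{j\text{ even}}t_j\Bigr)\times\Bigl(1-\sum_{j\text{ odd}}t_j\Bigr).$$
The thicknesses of either parity sum to less than $(p+\frac12)\tau=\frac12$. So all bar lengths and both sides of the block exceed $\frac12$. Moreover,
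$$\ell_j>1-\bigl(\lfloor j/2\rfloor+\tfrac12\bigr)\tau.\tag{6}$$

Cutting off bars $1,2,\ldots,n$ in this order leaves exactly the block. Thus these items fill one bin in $k+1$ stages.

### 5.2. Rigidity

In any packing, the vertical center line of the bin passes through the interior of every flat bar and every block. The horizontal center line does the same for upright bars and blocks. Hence a bin holds at most one block and at most $2/\tau=4p+2$ bars.

**Lemma 9** *A $k$-stage pattern that contains the block contains at most $n-1$ bars, even if bars may be repeated.*

**Proof:** By the center line property, the flat bars in the pattern have total thickness at most $\sum_{j\text{ odd}}t_j<(p+1)\tau$. The upright bars have total thickness at most $\sum_{j\text{ even}}t_j<(q+1)\tau$.

Suppose that there are at least $n$ bars. Then exactly $p$ are flat and exactly $q$ are upright. Adding the two thickness bounds shows that their total excess is at most
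$$\sum_{j=1}^nc_j=\sum_{\substack{i\le n\text{ odd}\\ i'\le n\text{ even}}}\min\{i,i'\}.\tag{7}$$

Follow the path from the root to the leaf of the block. A piece separated from this path by a horizontal stage has height below $\frac12$, so all its bars are flat. Likewise, a vertical stage separates only upright bars.

List the bars in the order in which they leave the path, breaking ties arbitrarily. In this order, label the flat bars $1,3,5,\ldots$ and the upright bars $2,4,6,\ldots$.

Consider a flat bar that is a copy of bar $j$ and is preceded in the list by $x$ upright bars. It leaves the path at a node that contains the block and none of those $x$ bars. The horizontal center line crosses this node and all $x$ bars, so $\ell_j\le1-x\tau$. By (6), $\lfloor j/2\rfloor\ge x$. The excess of this bar is therefore at least $2+4+\cdots+2x$, which is the sum of the labels of the upright bars before it.

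In the same way, the excess of an upright bar is at least the sum of the labels of the flat bars before it.

So the total excess is at least the sum, over all pairs of one flat and one upright bar, of the label that comes first in the list. Comparison with (7) shows that the smaller label comes first in every such pair. The labels in the list must then read $1,2,\ldots,n$.

The bars thus alternate between flat and upright, and no two of them leave the path at the same stage. The path has at least $n=k+1$ stages, a contradiction. ∎

**Proof of Theorem 3:** Let $I$ consist of $N$ copies of the block and of each bar. Then $OPT(I)=OPT_{k+1}(I)=N$.

In a $k$-stage packing, exactly $N$ bins contain a block. By Lemma 9, at least $N$ bars lie outside these bins. They need at least $N/(4p+2)\ge N/(2k+6)$ further bins.

For the second statement, give each bar value 1 and the block value $4p+2-k$. Then $F_k(R)\le4p+2$ and $F_{k+1}(R)\ge4p+3$. ∎

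### 5.3. Rotations

**Theorem 4** *If items may be rotated by $90^\circ$, then for every $k\ge2$ the price of $k$ stages lies between $1+1/(4k+6)$ and $1+2^{22}/k$.*

**Proof:** For the upper bound, orient the items as in an optimal guillotine packing and apply Theorem 2.

For the lower bound, repeat the construction of Section 5.1 with $p=q=k+1$, $n=2p$ and $c_j=\lfloor j/2\rfloor^2$. The block and the $n$ bars again fill one guillotine bin. A bar now counts as flat or upright according to how it is placed.

In either orientation, the block leaves room for at most $p$ flat and $p$ upright bars. Suppose that a pattern contains the block and $2p$ bars. As before, their total excess is at most $\sum_jc_j$.

List the bars as in Lemma 9, but give both the $i$-th flat bar and the $i$-th upright bar the label $2i-1$. By (6), a bar preceded by $x$ bars of the other orientation has excess at least $x^2$, which is the sum of their labels. On the other hand, $\sum_jc_j$ is the sum of the smaller label over all pairs of one flat and one upright bar. So whenever the labels in such a pair differ, the smaller one comes first.

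It follows that the $(i+1)$-th bar of either orientation lies between the $i$-th and $(i+2)$-th bars of the other. Hence each stage separates at most two bars from the block, and the pattern has at least $p=k+1$ stages.

A $k$-stage bin with the block therefore holds at most $n-1$ bars. Taking $N$ copies of all items forces $N/(4p+2)=N/(4k+6)$ extra bins. ∎

## 6. Conclusions

The price of $k$ stages in two dimensions is $1+\Theta(1/k)$, but the constants in our two bounds are far apart. We do not know whether $k(\pi_k-1)$ converges. We also do not know whether the additive term in Theorem 2 can be made independent of $k$.

The proof of Lemma 4 uses the plane in an essential way. It bounds the number of stages in one direction, and alternation then bounds the number in the other. In three dimensions, the other two directions can alternate indefinitely between consecutive stages in the first. Whether the rate $1/k$ survives there is open.
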